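# Nonparametric Copula Models for Data Missing Not at Random: Missing Information Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based copula models impute mixed data without marginal models, but their justification rests on missingness-at-random or on parametric assumptions about nonresponse. We study the latent factor mixture copula of Feldman and Kowal when missingness depends on the unobserved factors in an unspecified way. The margins, the loadings, the factor distribution and the missingness mechanism are all unknown. We prove that the complete-data distribution is identified, and we determine how fast it can be learned. For continuous variables, under overlap and regularity conditions, the minimax rate is $n^{-(1-\gamma)/2+o(1)}$, where $\gamma$ is the largest fraction of missing information about the factors. The effective sample size is therefore $n^{1-\gamma}$, in place of the familiar $(1-\gamma)n$. The same formula holds for every subset of the variables, and gives the exact threshold for estimating a margin at a nearly parametric rate. A single rank-likelihood posterior, combined with the margin adjustment, attains all of these rates at once. The upper bounds also cover binary, ordinal and count variables.

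## 1 Introduction

An incomplete dataset rarely records why its values are missing. Most imputation methods assume *missingness-at-random* (MAR; Rubin, 1976), under which the observed values account for the nonresponse. In health and social surveys, however, the traits that shape a person's answers may also shape the decision to answer. The data are then *missing-not-at-random* (MNAR), and a flexible model for the observed values does not remove the bias.

For example, let $Y_j=\eta+\epsilon_j$, $j=1,2,3$, with standard normal errors. Suppose $\eta\sim N(0,1)$ among complete cases and $\eta\sim N(3,1)$ among the remaining cases, all of which lack only $Y_3$. A MAR analysis imputes $Y_3$ with conditional mean $(Y_1+Y_2)/3$. However large the sample, its imputations have mean 2, while the missing values have mean 3.

Feldman and Kowal (2022) developed a copula model for mixed data under MAR. It combines the extended rank likelihood of Hoff (2007), a Dirichlet process mixture for latent factors, and a *margin adjustment* that reads each marginal distribution from the latent data. They conclude by proposing an extension to MNAR in which the data and the missingness share the factors. We resolve the statistical questions behind this proposal: whether the complete-data distribution is identified, how much data it requires, and whether the margin adjustment recovers it.

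Shared parameter models have a long history (Wu and Carroll, 1988). Later versions relax the latent distribution (Tsonaka et al., 2009) or the response model (Kuha et al., 2018), while retaining a parametric measurement model. Muthén et al. (1987) and Kano and Takai (2011) use the fact that selection on the factors leaves a linear factor model unchanged. That invariance is also our starting point. Their target is a finite-dimensional parameter on a known measurement scale, whereas ours is a distribution on an unknown scale.

Among copula methods, Feldman et al. (2024) treat MNAR through one Gaussian copula for the data and the missingness indicators. They use auxiliary quantiles and prove consistency for the correlation matrix. Feldman and Gu (2026) identify copulas with binary latent layers, and Cui and Xu (2026) study identifiability with flexible latent distributions. Nonparametric rates under non-monotone missingness were obtained by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026), both under MAR. To our knowledge, no minimax theory is available for the complete-data distribution in a shared parameter model with unknown margins and an unspecified mechanism.

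We establish three results:

1. The complete-data distribution is identified without auxiliary information, through an explicit formula for the unknown measurement scales.
2. Its minimax exponent, and that of every marginal distribution of continuous variables, is $(1-\gamma)/2$ for the relevant fraction of missing information $\gamma$.
3. The margin adjustment attains these exponents once each mixture component has its own missingness probabilities. So does the empirical distribution of each imputed dataset.

Several ingredients have precedents. Hu and Schennach (2008) identify latent variable models from conditionally independent measurements under completeness conditions. Derivatives are used to identify unknown transformations by Chiappori et al. (2015) and, for noiseless mixtures, by Lyu and Fu (2022). Exponents given by ratios of Gaussian variances are classical in deconvolution with *known* noise on a *known* scale (Pensky and Vidakovic, 1999; Butucea and Comte, 2009). Here the scale and the loadings must themselves be learned, from the ranks of a selected sample, and deconvolution amplifies any error in them. The main work is to show that this costs nothing in the exponent.

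Section 2 defines the model. Section 3 treats identification and stability. Section 4 gives the posterior, its contraction rates and the matching lower bound, and Section 5 concludes. All proofs are in the supplement.

## 2 Factor Copula Models with Nonignorable Missingness

### 2.1 The Shared Parameter Copula

Let $Y\in\mathbb R^p$ have margins $F_j$, and let $R\in\{0,1\}^p$, with $R_j=1$ when $Y_j$ is missing. The factor copula is

$$
Z=\Lambda\eta+\epsilon,\qquad \epsilon\sim N_p(0,I),\qquad Y_j=F_j^{-1}\{\psi_j(Z_j)\}. \tag{1}
$$

Here $\eta\in\mathbb R^k$, the rows of $\Lambda$ are $\lambda_j^\top$, and $\psi_j$ is the distribution function of $Z_j$. Unit noise variances involve no loss of generality, since the margins are free. Our assumption on the missingness is

$$
\epsilon\ \text{ is independent of }\ (\eta,R). \tag{2}
$$

Thus $P(R=r\mid\eta)$ is unrestricted, and the patterns may be non-monotone. Assumption (2) excludes a direct effect of $\epsilon_j$ on $R$, so it neither implies nor is implied by MAR.

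Put $T_j=\psi_j^{-1}\circ F_j$, with values in $[-\infty,\infty]$. Then $Y_j\le y$ if and only if $Z_j\le T_j(y)$. Let $G_r(\cdot)=P(\eta\in\cdot,\,R=r)$ and $G=\sum_rG_r$, so that $G_0$ describes the complete cases. A *model* is a triple $M=(\Lambda,\{G_r\},\{T_j\})$.

Let $\mathcal R$ be the set of patterns of positive probability, and let $O_r=\{j:r_j=0\}$. We observe $n$ independent copies of $(R,Y_{O_R})$. The targets are the joint distribution functions $F_S$ of $Y_S$, for $S\subset\{1,\dots,p\}$.

### 2.2 The Fraction of Missing Information

Let $\mathcal C=\{j:F_j\text{ is continuous}\}$ and $U_r=O_r\cap\mathcal C$. The Fisher information in $Z_S$ about an individual's factors is $J_S=\sum_{j\in S}\lambda_j\lambda_j^\top$. Define

$$
\alpha_S=\max\{a\in[0,1]:\ aJ_S\preceq J_{U_r}\ \text{ for all } r\in\mathcal R\},\qquad \gamma_S=1-\alpha_S. \tag{3}
$$

When $S=\mathcal C=\{1,\dots,p\}$, the number $\gamma_S$ is the largest eigenvalue of $I-J_S^{-1}J_{O_r}$ over all patterns. This is the largest fraction of missing information (Dempster et al., 1977), with $\eta$ in the role of the parameter. It does not depend on how often each pattern occurs.

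## 3 Recovering the Complete-Data Distribution

### 3.1 Derivation and Identification

We impose the row-deletion condition of Anderson and Rubin (1956) on the continuous variables.

**(AR)** $\mathcal C$ is nonempty. For each $j\in\mathcal C$, $\lambda_j\ne0$ and there are disjoint $k$-element sets $A_j,B_j\subset\mathcal C\setminus\{j\}$ for which $\Lambda_{A_j}$ and $\Lambda_{B_j}$ are invertible.

This holds for almost every $\Lambda$ when $|\mathcal C|\ge2k+1$. Anderson and Rubin apply it to a covariance matrix, whose low-rank structure is destroyed by unknown marginal transformations. The Hessian of the log density keeps that structure.

**Lemma 1.** *Let $Z=\Lambda\eta+\epsilon$ as in (1), where $\eta\in\mathbb R^k$ has any distribution. Let each $\tau_j$ be a smooth increasing diffeomorphism of $\mathbb R$. Let $\ell$ be the log density of $X=(\tau_j^{-1}(Z_j))_j$, and put*

$$
H=\nabla^2\ell,\qquad m(x)=E(\Lambda\eta\mid X=x),\qquad N(x)=\operatorname{Cov}(\Lambda\eta\mid X=x).
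$$

*For each $j$, let $A_j,B_j$ be disjoint $k$-element sets not containing $j$. Suppose that, at $x$, each $H_{A_jB_j}$ is invertible and each $b_j=H_{jB_j}H_{A_jB_j}^{-1}$ is nonzero. Then, with $\kappa_j=\partial_j\log|b_j|$,*

$$
(\tau_j')^2=\partial_j\kappa_j+\kappa_j(\partial_j\ell-\kappa_j)+b_jH_{A_jj}-H_{jj}, \tag{4}
$$

$$
N_{jl}=\frac{H_{jl}}{\tau_j'\tau_l'}\ \ (j\ne l),\qquad N_{jj}=\frac{b_jH_{A_jj}}{(\tau_j')^2},\qquad m_j-\tau_j=\frac{\partial_j\ell-\kappa_j}{\tau_j'}. \tag{5}
$$

The factor distribution does not appear in (4). The formula therefore recovers the measurement scales from the complete cases, however strongly those cases are selected. The scales then transfer to every other pattern.

**Theorem 1.** *Suppose (AR) holds, $G_0$ is nonzero and not concentrated on an affine hyperplane, and no $Y_j$ is constant.*

*(a) If $\alpha_S>0$, every model with at most $k$ factors and the same observed-data distribution has the same distribution of $(R,Y_S)$.*

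*(b) If all variables are continuous and $\alpha_S=0$, some such model has a different $F_S$.*

### 3.2 Stability

Rates require quantitative conditions. For $K\ge2$ and $\beta\in(0,1]$, let $\mathcal P(K,\beta)$ be the class of models, with any number of factors, that satisfy (AR) and the following.

1. *Loadings.* $\|\Lambda\|\le K$. For $j\in\mathcal C$, the norm $|\lambda_j|$ and the singular values of $\Lambda_{A_j},\Lambda_{B_j}$ are at least $1/K$. For $r\in\mathcal R$, $J_{U_r}\succeq I/K$.
2. *Factors.* $Ee^{|\eta|/K}\le K$. The measure $G_0$ has a density between $g/K$ and $Kg$, for some positive $C^1$ probability density $g$ with $|\nabla\log g(\eta)|\le K(1+|\eta|)$ and $g(\eta)\le Kg(t\eta)$ for $0\le t\le1$.
3. *Overlap.* $G(B)\le KG_0(B)^\beta$ for all Borel sets $B$.
4. *Margins.* For $j\notin\mathcal C$, some $y$ has $|T_j(y)|\le K$, and the $i$th largest atom of $F_j$ has mass at most $Ke^{-i/K}$.

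Neither the margins nor the mechanism need be smooth. Condition 4 admits binary, ordinal and semicontinuous variables, and counts with exponential tails.

To illustrate Conditions 2 and 3, let $G$ be a finite mixture of nondegenerate Gaussians. If $P(R=0\mid\eta)$ is bounded away from zero, they hold with $\beta=1$. For itemwise probit or logistic mechanisms they hold with some $\beta>0$, by Hölder's inequality. In both cases $g$ is a finite mixture of positive log-concave densities $q$, each of which satisfies $q(t\eta)\ge q(\eta)q(0)/\sup q$.

We compare two models through their observed data:

$$
D(M,\tilde M)=\max_r\sup_y\big|P(R=r,\,Y_{O_r}\le y)-\tilde P(R=r,\,Y_{O_r}\le y)\big|.
$$

**Theorem 2.** *There is a constant $C=C(p,K,\beta)$ with the following property. Let $M\in\mathcal P(K,\beta)$ have $k$ factors, and let $\tilde M$ be any model with at most $k$ factors. Suppose $L\ge2$, $e^{-L}\le\delta\le1$, $\tilde E|\tilde\Lambda\eta|\le L$ and $D(M,\tilde M)\le\delta$. Then for every $S$,*

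$$
\|\tilde F_S-F_S\|_\infty\le L^C\delta^{\beta\alpha_S}.
$$

The second model need not satisfy (AR) or Conditions 1–4. In particular its margins may be step functions, as they are under the margin adjustment.

## 4 The Margin Adjustment under MNAR

### 4.1 Bayesian Estimation and Imputation

As in latent class response models (Kuha et al., 2018), we give each mixture component its own missingness probabilities:

$$
(\eta,R)\sim\sum_{h\ge1}\pi_h\,N_k(\mu_h,\Delta_h)\otimes\bigotimes_{j=1}^p\operatorname{Bernoulli}(\rho_{hj}),\qquad \pi_h=V_h\prod_{l<h}(1-V_l). \tag{6}
$$

The prior on the dimension is $\Pi(k)\propto\exp\{-k(\log n)^{p+2}\}$ for $1\le k\le p$. Given $k$, the remaining parameters are independent. The entries of $\Lambda$ and $\mu_h$ are standard normal, $\Delta_h\sim\operatorname{Wishart}(k,I)$, $\rho_{hj}\sim\operatorname{Uniform}(0,1)$, and $V_h\sim\operatorname{Beta}(1,a_0)$ for a fixed $a_0>0$. Write $\theta$ for all of these parameters.

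**Algorithm 1 (one posterior draw and one completed dataset).**

- **Step 1.** Draw $\theta$ and $(\tilde R_i,\tilde Z_i)_{i\le n}$ from the prior and the latent model, conditionally on the rank event. This event requires $\tilde R_i=R_i$ for all $i$, and $\tilde Z_{ij}<\tilde Z_{lj}$ whenever $Y_{ij}<Y_{lj}$ are both observed.
- **Step 2.** Set $\tilde T_j(y)=\max\{\tilde Z_{ij}:R_{ij}=0,\ Y_{ij}\le y\}$, with $\max\emptyset=-\infty$. From the largest observed value of variable $j$ onward, set $\tilde T_j(y)=+\infty$ instead. If variable $j$ is never observed, set $\tilde T_j(y)=y$.
- **Step 3.** Return $\tilde F_S(y)=P_\theta\{Z_j\le\tilde T_j(y_j),\ j\in S\}$ and the completed data $\tilde Y_{ij}=\min\{y:\tilde Z_{ij}\le\tilde T_j(y)\}$.

For $S=\{j\}$ this is the margin adjustment of Feldman and Kowal, apart from the endpoint conventions and their final spline smoothing. Let $\hat F^{\rm imp}_S$ be the empirical distribution function of the completed data on $S$.

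### 4.2 Posterior Contraction

**Theorem 3.** *There is a constant $C=C(p,K,\beta,a_0)$ such that, for all $n\ge3$ and $M\in\mathcal P(K,\beta)$, the posterior $\Pi_n$ of Algorithm 1 satisfies*

$$
E_M\,\Pi_n\Big\{\|\tilde F_S-F_S\|_\infty+\|\hat F_S^{\rm imp}-F_S\|_\infty>(\log n)^Cn^{-\beta\alpha_S/2}\ \text{ for some }S\Big\}\le\frac Cn .
$$

The procedure uses no knowledge of $k$, $K$, $\beta$ or $\alpha_S$.

When $k$ is known, stability also provides uncertainty quantification. Let $\delta_n=8\{p(\log n)^{p+2}/n\}^{1/2}$. Collect the models with at most $k$ factors and $\tilde E|\tilde\Lambda\eta|\le\log n$ that lie within $D$-distance $\delta_n$ of the empirical observed-data distribution.

**Corollary 1.** *For large $n$, uniformly over the $k$-factor models in $\mathcal P(K,\beta)$, the following holds with probability at least $1-1/n$. For every $S$, the pointwise envelope of $\tilde F_S$ over this collection contains $F_S$ and has width at most $(\log n)^Cn^{-\beta\alpha_S/2}$.*

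### 4.3 Minimax Optimality

When $\beta=1$, the exponent cannot be improved, even if the loadings and the measurement scales are known.

**Theorem 4.** *Fix $\Lambda$ with nonzero rows satisfying (AR), and a pattern set $\mathcal R\ni0$ with every $J_{U_r}$ invertible. Fix $\{T_j\}$ so that each variable outside $\mathcal C$ takes finitely many values, and at least two. For sufficiently large $K$, let $\mathcal P^*$ consist of the models in $\mathcal P(K,1)$ with these $\Lambda$, $\mathcal R$ and $\{T_j\}$. For every nonempty $S\subset\mathcal C$ there is a constant $C$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{M\in\mathcal P^*}P_M\Big\{\|\hat F-F_S\|_\infty\ge n^{-\alpha_S/2}e^{-C(\log n)^{2/3}}\Big\}\ge\frac12,
$$

*where the infimum is over all estimators, possibly randomized.*

Together, Theorems 3 and 4 show that the minimax rate is

$$
n^{-(1-\gamma_S)/2+o(1)} .
$$

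This has three consequences in the setting of Theorem 4.

First, a continuous margin $F_j$ is estimable at rate $n^{-1/2+o(1)}$ if and only if $\lambda_j^\top J_{U_r}^{-1}\lambda_j\le1$ for every $r\in\mathcal R$. That is, each pattern must measure $\lambda_j^\top\eta$ at least as precisely as $Z_j$ does. A margin can meet this threshold while the joint distribution converges much more slowly.

Second, take one factor, equal loadings and continuous variables, and suppose the sparsest pattern has $q$ observed entries. The joint distribution of any $s$ variables then has rate $n^{-\min(1,\,q/s)/2+o(1)}$. Nearly parametric accuracy extends to exactly as many variables as the least complete respondent reports.

Third, additional continuous variables that are always observed increase $J_{U_r}$ and can raise the exponent. Binary and ordinal variables cannot do so for a continuous target.

## 5 Conclusion

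The shared parameter extension proposed by Feldman and Kowal is identified without a model for the missingness, and the margin adjustment estimates it with the optimal exponent. That exponent is set by the fraction of missing information about the factors. Unknown margins, loadings and factor dimension do not change it.

The results have limits. Sharpness is proved for continuous targets and $\beta=1$, with any remaining variables finite-valued. In the other cases we prove upper bounds only. The dimension $p$ is fixed, the logarithmic factors are not optimized, and unordered categorical variables are not treated. Our prior has lighter tails than the conjugate prior of Feldman and Kowal. The coverage of credible sets and the cost of sampling the posterior remain open.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.*, 5:111–150.

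Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15:69–98.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Chiappori, P.-A., Komunjer, I., and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. *J. Econometrics*, 188:22–39.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 39:1–38.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

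Feldman, J. and Kowal, D. R. (2022). Nonparametric copula models for multivariate, mixed, and missing data. arXiv:2210.14988.

Feldman, J., Reiter, J. P., and Kowal, D. R. (2024). Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.*, 1:265–283.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Kano, Y. and Takai, K. (2011). Analysis of NMAR missing data without specifying missing-data mechanisms in a linear latent variate model. *J. Multivariate Anal.*, 102:1241–1255.

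Kuha, J., Katsikatsou, M., and Moustaki, I. (2018). Latent variable modelling with non-ignorable item nonresponse: multigroup response propensity models for cross-national analysis. *J. R. Stat. Soc. A*, 181:1169–1192.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*, 35.

Muthén, B., Kaplan, D., and Hollis, M. (1987). On structural equation modeling with data that are not missing completely at random. *Psychometrika*, 52:431–462.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27:2033–2053.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63:581–592.

Tsonaka, R., Verbeke, G., and Lesaffre, E. (2009). A semi-parametric shared parameter model to handle nonmonotone nonignorable missingness. *Biometrics*, 65:81–87.

Wu, M. C. and Carroll, R. J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. *Biometrics*, 44:175–188.

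Zou, Y., Hu, H., Kremling, G., and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.

---

# Supplement

## A Proofs

Throughout, $\phi$ is the standard normal density in the relevant dimension, and $\Phi$ is the univariate standard normal distribution function.

### A.1 Proof of Lemma 1

Replace $\eta$ by its projection on the row space of $\Lambda$. Its conditional covariance $V$ then exists, and $N=\Lambda V\Lambda^\top$. The log density of $Z$ has gradient $E(\Lambda\eta\mid Z=z)-z$ and Hessian $\operatorname{Cov}(\Lambda\eta\mid Z=z)-I$. The chain rule gives

$$
\partial_j\ell=\tau_j''/\tau_j'+\tau_j'(m_j-\tau_j),\qquad H_{jl}=\tau_j'\tau_l'N_{jl}\quad(j\ne l),
$$

$$
H_{jj}=(\tau_j''/\tau_j')'+\tau_j''(m_j-\tau_j)+(\tau_j')^2(N_{jj}-1).
$$

Write $A=A_j$, $B=B_j$ and $\Xi_A=\operatorname{diag}(\tau_l')_{l\in A}$. Then $H_{AB}=\Xi_A\Lambda_AV\Lambda_B^\top\Xi_B$. This product is invertible near $x$, so each of its five $k\times k$ factors is invertible. Hence

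$$
b_j=\tau_j'\,\lambda_j^\top\Lambda_A^{-1}\Xi_A^{-1},\qquad b_jH_{Aj}=(\tau_j')^2N_{jj}.
$$

The vector $b_j$ depends on $x_j$ only through the scalar $\tau_j'$, so $\kappa_j=\tau_j''/\tau_j'$ near $x$. Substitution yields (4) and (5). ∎

### A.2 Comparing Two Models

Let $\Gamma$ be the distribution function of $Z_{\mathcal C}$ given $R=0$, with density $f$ and margins $\Gamma_j$. Define $\tilde\Gamma$ and $\tilde\Gamma_j$ likewise under $\tilde M$, and put $\tau_j=\tilde\Gamma_j^{-1}\circ\Gamma_j$.

Suppose $D(M,\tilde M)\le\delta\le P(R=0)/2$. Then $\Gamma\circ T$ and $\tilde\Gamma\circ\tilde T$ differ by at most $2\delta/P(R=0)$, as do their margins. For $j\in\mathcal C$, $T_j$ takes every real value, so any $z$ equals $T(y)$ for some $y$. Also $\tilde\Gamma_j\{\tau_j(z_j)\}=\Gamma_j(z_j)$. Replacing $\tilde T_j(y_j)$ by $\tau_j(z_j)$ one coordinate at a time therefore gives

$$
\|\Gamma-\tilde\Gamma\circ\tau\|_\infty\le2(p+1)\delta/P(R=0). \tag{7}
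$$

Let $m,N$ be the quantities of Lemma 1 for the complete cases under $M$, with the identity transformation. Let $\tilde m,\tilde N$ be those under $\tilde M$, with transformation $\tau$. We pad $\tilde\Lambda$ with zero columns so that it has $k$ columns.

An invertible affine change of the factors in $\tilde M$ can be absorbed into $\tilde\Lambda$ and $\tilde T$. It leaves the law of $(R,Y)$ unchanged, along with $\tau_j'$, $\tilde N$ and $\tilde m-\tau$. Fix one of the sets $A=A_j$ and a point $z^0$. If $\tilde N_{AA}(z^0)$ is invertible, so is $\tilde\Lambda_A$. We can then *normalize* $\tilde M$ so that $\tilde\Lambda_A=\Lambda_A$ and $\tilde m_A(z^0)=m_A(z^0)$. At $z^0$ this gives

$$
\tilde\Lambda_{\mathcal C}=\tilde N_{\mathcal CA}\tilde N_{AA}^{-1}\Lambda_A,\qquad \tilde m=\tilde N_{\mathcal CA}\tilde N_{AA}^{-1}m_A, \tag{8}
$$

and the same identities hold without tildes.

### A.3 Proof of Theorem 1

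(a) By (7) with $\delta=0$, we have $\Gamma=\tilde\Gamma\circ\tau$. The conditional law of $\eta$ given $Z_{\mathcal C}=z$ and $R=0$ is equivalent to $G_0$, so its covariance is invertible. By (AR), Lemma 1 applies to both representations of $f$. Thus $\tau_j'=1$, $\tilde N=N$ and $\tilde m-\tau=m-z$. After normalization, (8) gives $\tilde\Lambda_{\mathcal C}=\Lambda_{\mathcal C}$ and $\tau(z^0)=z^0$. So $\tau$ is the identity and $\tilde T_j=T_j$ for $j\in\mathcal C$.

It follows that $Z_{U_r}$ has the same law on $\{R=r\}$ in both models. Dividing Fourier transforms by that of the Gaussian shows that $\Lambda_{U_r}\eta$ has the same law under $G_r$ and $\tilde G_r$. In particular, $\tilde G_0=G_0$.

For $j\notin\mathcal C$, the same argument on the event $\{R=0,\,Y_j\le y\}$ gives

$$
\Phi\{T_j(y)-\lambda_j^\top\eta\}=\Phi\{\tilde T_j(y)-\tilde\lambda_j^\top\eta\}\qquad G_0\text{-a.e.}
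$$

Some $T_j(y)$ is finite, and $G_0$ is not carried by a hyperplane. Hence $\tilde\lambda_j=\lambda_j$, and then $\tilde T_j=T_j$.

Finally, $\alpha_S>0$ means that $\Lambda_S\eta$ is a linear function of $\Lambda_{U_r}\eta$ for each $r\in\mathcal R$. The laws of $(R,Z_S)$ therefore agree, and so do those of $(R,Y_S)$.

(b) There are $r\in\mathcal R$ and $u$ with $\Lambda_{O_r}u=0$ and $\Lambda_Su\ne0$. Translating $G_r$ by $u$ preserves the observed-data distribution. It changes the law of $Z_S$, because no nonzero finite measure is invariant under a nonzero translation. Hence it changes $F_S$. ∎

### A.4 Two Analytic Estimates

**Lemma 2.** *Let $L\ge2$.*

*(a) Let $f$ be the density of $X+\epsilon$ on $\mathbb R^d$, where $\epsilon\sim N_d(0,I)$ is independent of $X$. If $f(z)\ge e^{-2L}$, then $|f(z+w)/f(z)-1|\le1/2$ for complex $w$ with $|w|\le c_0/L$, where $c_0$ is an absolute constant.*

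*(b) Let $u$ be holomorphic and bounded by $C_0$ on the polydisc of radius $\rho$ about $z\in\mathbb R^d$. Suppose $|u|\le\delta$ at its real points, where $\delta\ge e^{-L}$. Then every derivative of $u$ of order $q$ at $z$ is bounded by $C(C_0,d,q)(L^2/\rho)^q\delta$.*

*Proof.* (a) The function $f$ is entire, and

$$
f(z+w)/f(z)=E\big(e^{-w^\top\epsilon-w^\top w/2}\mid X+\epsilon=z\big).
$$

Under this conditional law, $Ee^{|\epsilon|^2/2}=(2\pi)^{-d/2}/f(z)\le e^{2L}$. Jensen's inequality gives $Ee^{|\epsilon|/L}\le(e^{1/2+2L})^{1/L}\le e^3$. The ratio is thus bounded by $e^4$ for $|w|\le1/L$, and the Schwarz lemma gives the claim.

(b) By Cauchy's estimates, the Taylor polynomial of $u$ of degree $b$ has error at most $C(3/4)^b$ on the real cube of half-side $\rho/2$. Choose $q\le b\le CL$ so that this error is at most $\delta$. The polynomial is then bounded by $2\delta$ on the cube. Markov's inequality, $\|P'\|_{[-1,1]}\le b^2\|P\|_{[-1,1]}$ for polynomials of degree at most $b$, applied $q$ times completes the proof. ∎

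### A.5 Proof of Theorem 2

Constants $c,C$ depend only on $(p,K,\beta)$, and $a\lesssim b$ means $a\le L^Cb$. We may assume that $L$ exceeds a large constant, since enlarging it only changes $C$. We may also assume that $\delta$ is below a large fixed negative power of $L$, since otherwise the claim is trivial. Write $\alpha=\alpha_S$, and note that $\alpha\ge K^{-3}$ and $P(R=0)\ge1/K$.

**Step 1: local inversion.** We claim that, for some constant $C_1$, the conditions

$$
|z|\le L^2,\qquad f(z)\ge L^{C_1}\delta,\qquad \max_j\tau_j'(z_j)\le L^2 \tag{9}
$$

imply

$$
\max_j|\tau_j'(z_j)-1|+\|\tilde N(z)-N(z)\|+|\tilde m(z)-\tau(z)-m(z)+z|\le L^{C_1}\delta/f(z). \tag{10}
$$

Put $x_j=\tau_j(z_j)$ and $\rho=c_0/L$. We have $\Gamma_j'(z_j)\ge f(z)\ge e^{-L}$ and $\tilde\Gamma_j'(x_j)=\Gamma_j'(z_j)/\tau_j'(z_j)\ge e^{-2L}$. Lemma 2(a) therefore applies to both marginal densities.

By Rouché's theorem, $\tilde\Gamma_j$ has a holomorphic inverse on the disc of radius $\tilde\Gamma_j'(x_j)\rho/2$ about $\tilde\Gamma_j(x_j)$, with values within $\rho$ of $x_j$. The function $\Gamma_j$ maps the disc of radius $\rho/(4L^2)$ about $z_j$ into that disc. Since $|\Phi(w)|\le2$ for $|\operatorname{Im}w|\le1$, the function $\Gamma-\tilde\Gamma\circ\tau$ is holomorphic and bounded by $2^{p+1}$ on a polydisc of radius $cL^{-3}$ about $z$.

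Let $f^*$ be the density of $\tilde\Gamma\circ\tau$. By (7) and Lemma 2(b), the derivatives of $f^*-f$ of orders 0 to 4 at $z$ are $\lesssim\delta$. By Lemma 2(a) and Cauchy's estimates, those of $f$ are $\lesssim f(z)$. So the derivatives of $\log f$ of orders 1 to 4 are $\lesssim1$. For large $C_1$, they differ from those of $\log f^*$ by $\lesssim\delta/f(z)$.

We next bound the denominators in Lemma 1. Consider the law of $\eta$ given $Z_{\mathcal C}=z$ and $R=0$, with covariance $V$. It gives mass at most $K^2e^{-L^2/K}/f(z)\le1/4$ to $\{|\eta|>L^2\}$. Its density is within a factor $K^2$ of the normalized function $\phi(z-\Lambda_{\mathcal C}\eta)g(\eta)$, whose logarithm is $CL^2$-Lipschitz on $\{|\eta|\le L^2+1\}$. The density is therefore at most $CL^{2k}$ on $\{|\eta|\le L^2\}$.

Consequently every slab of width $L^{-C}$ has probability at most $1/2$, and $V\succeq L^{-C}I$ after enlarging $C$. The singular values of $H_{A_jB_j}=\Lambda_{A_j}V\Lambda_{B_j}^\top$ and of $N_{AA}$ are thus at least $L^{-C}$. Also $|b_j|=|\lambda_j^\top\Lambda_{A_j}^{-1}|\ge K^{-2}$.

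The right side of (4) and the numerators in (5) are fixed rational functions of the derivatives of $\ell$ of orders 1 to 4. Their denominators are products of powers of $\det H_{A_jB_j}$ and $|H_{jB_j}\operatorname{adj}H_{A_jB_j}|^2$. They are therefore defined and $L^C$-Lipschitz within distance $L^{-C}$ of the derivatives of $\log f$. Apply Lemma 1 to $f$ and to $f^*$. Equation (4) gives $|(\tau_j')^2-1|\lesssim\delta/f(z)$, and (5) gives the rest of (10).

**Step 2: propagation.** We first find a point where (9) holds. By Conditions 1 and 2, $f\ge c$ on $[-1,1]^{\mathcal C}$, and both $\Gamma_j(-1)$ and $1-\Gamma_j(1)$ are at least $c$. Since $\tilde E(|Z_j|\mid R=0)\le CL$, it follows that $\tau_j(1)-\tau_j(-1)\le CL$. The mean value theorem gives $z^0\in[-1,1]^{\mathcal C}$ satisfying (9). By (10), $\tilde N_{AA}(z^0)$ is invertible. Normalize $\tilde M$ at $z^0$. Then (8) and (10) yield

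$$
\|\tilde\Lambda_{\mathcal C}-\Lambda_{\mathcal C}\|+|\tau(z^0)-z^0|\lesssim\delta. \tag{11}
$$

The substitution $\eta\mapsto t\eta$ and Condition 2 give $f(tz)\ge ct^kf(z)$ for $0<t\le1$. If $|z|\le L^2$ and $t\le L^{-2}$, we also have $f(tz)\ge c$. So $f\ge L^{-C}f(z)$ along the polygonal path from $z^0$ through $0$ to $z$.

If $f(z)\ge L^{C_2}\delta$ with $C_2$ large, the first two conditions of (9) hold on the whole path. Wherever the third holds, (10) improves it to $\max_j\tau_j'\le2$. By continuity, it holds on the whole path. Integrating $\tau_j'-1$ along the path and using (11), we obtain

$$
f(z)\min\{1,|\tau(z)-z|\}\lesssim\delta\qquad(|z|\le L^2). \tag{12}
$$

This bound is trivial when $f(z)<L^{C_2}\delta$.

**Step 3: the measurement scales.** Fix $j\in\mathcal C$ and $t\in\mathbb R$. If exactly one of $z_j$ and $\tau_j(z_j)$ is at most $t$, then $|\tau(z)-z|\ge|z_j-t|$. For such $z$ with $|z|\le L^2$, (12) gives

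$$
f(z)\lesssim\min\{1,\ \delta/\min(1,|z_j-t|)\}.
$$

The integral of this bound over the ball is $\lesssim\delta$, and $f$ has mass at most $\delta$ outside it. Given $R=0$, the variable $\tau_j(Z_j)$ has distribution function $\tilde\Gamma_j$. Hence $\|\Gamma_j-\tilde\Gamma_j\|_\infty\lesssim\delta$.

Let $I_j(y)$ be the interval between $T_j(y)$ and $\tilde T_j(y)$. As $|\Gamma_j\{T_j(y)\}-\tilde\Gamma_j\{\tilde T_j(y)\}|\le C\delta$, we conclude that $P\{R=0,\,Z_j\in I_j(y)\}\lesssim\delta$. For any Borel set $B$, Condition 3 and Jensen's inequality give

$$
P(Z\in B)=\int_0^1G\{\eta:P(Z\in B\mid\eta)>t\}\,dt\le K\,P(R=0,\,Z\in B)^\beta. \tag{13}
$$

Put $\delta_{(0)}=\delta$, and $\delta_{(r)}=\delta^\beta$ for $r\ne0$. We have shown that

$$
P\{R=r,\ Z_j\in I_j(y)\}\lesssim\delta_{(r)}\qquad(j\in\mathcal C,\ y\in\mathbb R). \tag{14}
$$

**Step 4: observed data on the latent scale.** For $r\in\mathcal R$, we claim that

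$$
\sup_z\big|P(R=r,\,Z_{U_r}\le z)-\tilde P(R=r,\,Z_{U_r}\le z)\big|\lesssim\delta_{(r)}. \tag{15}
$$

If each $z_j$ is infinite or is a value of $\tilde T_j$, this follows from $D\le\delta$ and (14). Since $T_j$ takes all real values, (14) also shows that any $z_j$ lies between two such points $t^-\le t^+$ with $P(R=r,\,t^-<Z_j\le t^+)\lesssim\delta_{(r)}$. Monotonicity now gives (15).

For $r=0$ and $j\notin\mathcal C$, the same proof gives (15) with the event $\{Z_j\le T_j(y)\}$ added under $P$ and $\{Z_j\le\tilde T_j(y)\}$ added under $\tilde P$.

By (15), $\tilde P(R=r,\,\max_{j\in U_r}|Z_j|>L^2)\lesssim\delta_{(r)}$. By (11), $|\tilde\Lambda_{U_r}\eta|\ge c|\eta|$. Hence $\tilde G_r(|\eta|>L^3)\lesssim\delta_{(r)}$. For $r\notin\mathcal R$, the total mass of $\tilde G_r$ is at most $\delta$.

Now move all mass of $\tilde G_r$ outside $\{|\eta|\le L^3\}$ to the origin, and replace $\tilde\Lambda_{\mathcal C}$ by $\Lambda_{\mathcal C}$. This changes the law of $Z$ on $\{R=r\}$ by $\lesssim\delta_{(r)}$ in total variation. It suffices to treat the modified model, for which (14), (15) and the variant of (15) remain true.

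**Step 5: deconvolution.** Fix $r\in\mathcal R$. Write $U=U_r$ and $\nu_r=G_r-\tilde G_r$, and let $\mu$ be the difference of the two laws of $Z_U$ on $\{R=r\}$. Suppose a smooth function $u$ and its derivatives up to order $p$ are $\lesssim(1+|z|)^4$. Then

$$
\Big|\int u\,d\mu\Big|\lesssim\delta_{(r)}. \tag{16}
$$

To see this, multiply $u$ by a smooth cutoff equal to one on $\{|z|\le L^4\}$ and supported in $\{|z|\le2L^4\}$. The error is $\lesssim e^{-L}$ under either model. Then integrate by parts once in each coordinate and apply (15).

The Fourier transform of $\nu_r$ is

$$
\hat\nu_r(\omega)=e^{\omega^\top J_U^{-1}\omega/2}\int e^{i\omega^\top J_U^{-1}\Lambda_U^\top z}\,\mu(dz).
$$

Differentiate in $\omega$ and use (16). For every monomial $w(\eta)$ of degree at most four and $|\omega|\le KL$,

$$
|\widehat{w\nu_r}(\omega)|\lesssim\min\big\{1,\ \delta_{(r)}e^{\omega^\top J_U^{-1}\omega/2}\big\}\le\delta_{(r)}^{\alpha}\,e^{\alpha\omega^\top J_U^{-1}\omega/2}. \tag{17}
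$$

The function $q(z)=\int\phi(z-\Lambda_S\eta)\,w(\eta)\,\nu_r(d\eta)$ has Fourier transform $\hat q(s)=e^{-|s|^2/2}\,\widehat{w\nu_r}(\Lambda_S^\top s)$. By (3), $\alpha\Lambda_SJ_U^{-1}\Lambda_S^\top\preceq I$, so the Gaussian factor cancels the growth in (17). Thus $|\hat q(s)|\lesssim\delta_{(r)}^\alpha$ for $|s|\le L$, while $|\hat q(s)|\lesssim e^{-|s|^2/2}$ for all $s$. Fourier inversion gives $\|q\|_\infty\lesssim\delta_{(r)}^\alpha$. The integral of $|q|$ over $\{|z|>L^4\}$ is $\lesssim e^{-L}$. Therefore

$$
\int\Big|\int\phi(z-\Lambda_S\eta)\,w(\eta)\,\nu_r(d\eta)\Big|\,dz\lesssim\delta_{(r)}^\alpha. \tag{18}
$$

**Step 6: loadings of the remaining variables.** Let $j\in S\setminus\mathcal C$, and choose $y$ with $|T_j(y)|\le K$. Both $\{R=0,\,Y_j\le y\}$ and $\{R=0,\,Y_j>y\}$ have probability at least $c$, so $\tilde T_j(y)$ is finite. Put

$$
x=(1,-\eta),\qquad v=(T_j(y),\lambda_j),\qquad \tilde v=(\tilde T_j(y),\tilde\lambda_j).
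$$

Apply the argument for (16) to the variant of (15), with $u(z)=(1,-J_{\mathcal C}^{-1}\Lambda_{\mathcal C}^\top z)$. This gives

$$
\Big|\int x\,\Phi(v^\top x)\,dG_0-\int x\,\Phi(\tilde v^\top x)\,d\tilde G_0\Big|\lesssim\delta.
$$

By (18), restricted to $\{z_j\le T_j(y)\}$, we may replace $G_0$ by $\tilde G_0$ at a cost $\lesssim\delta^\alpha$. Write $\tilde v-v=t\xi$ with $t\ge0$ and $|\xi|=1$. Then

$$
\int(\xi^\top x)\{\Phi(v^\top x+t\,\xi^\top x)-\Phi(v^\top x)\}\,d\tilde G_0\lesssim\delta^\alpha. \tag{19}
$$

The measure $G_0$ has mass at least $1/K$, exponential tails, and density at most $K^2g(0)\le C$. Hence $\int(\xi^\top x)^2dG_0\ge c$. By (17) at $\omega=0$, the moments of $\tilde G_0$ up to order four differ from those of $G_0$ by $\lesssim\delta$. It follows that $\int_{|\eta|\le C}(\xi^\top x)^2d\tilde G_0\ge c$.

The integrand in (19) is nonnegative, and is at least $c\min(t,1)(\xi^\top x)^2$ on $\{|\eta|\le C\}$. We conclude that $|\tilde\lambda_j-\lambda_j|\le t\lesssim\delta^\alpha$.

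**Step 7: conclusion.** By Step 6 and (18) with $w=1$, the two laws of $Z_S$ on $\{R=r\}$ differ by $\lesssim\delta_{(r)}^\alpha$ in total variation.

Let $j\in S\setminus\mathcal C$. The two values of $P(R=0,\,Y_j\le y)$ differ by $\lesssim\delta$, so $P\{R=0,\,Z_j\in I_j(y)\}\lesssim\delta^\alpha$ for all $y$. With (13) and (14), we obtain $P\{Z_j\in I_j(y)\}\lesssim\delta^{\beta\alpha}$ for every $j\in S$. Hence

$$
|\tilde F_S(y)-F_S(y)|\le\big|\tilde P\{Z_S\le\tilde T_S(y)\}-P\{Z_S\le\tilde T_S(y)\}\big|+\sum_{j\in S}P\{Z_j\in I_j(y_j)\}\lesssim\delta^{\beta\alpha}.\qquad∎
$$

### A.6 Proofs of Theorem 3 and Corollary 1

The argument adapts the prior mass method of Ghosal et al. (2000) to the rank event. Step 1 uses the moment matching of Ghosal and van der Vaart (2001). It suffices to consider large $n$. Put $\ell_n=\log n$ and $x_n=\ell_n^{p+2}$. Let $k$ be the true number of factors, so that $2k+1\le p$. Let $P$ and $P_\theta$ denote laws of $(R,Z)$.

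**Step 1: prior mass.** We show that

$$
\Pi\{\|P_\theta-P\|_{TV}\le n^{-2}\}\ge\exp\{-(k-1)x_n-C\ell_n^{p+1}\}. \tag{20}
$$

Move the mass of each $G_r$ outside $\{|\eta|\le4K\ell_n\}$ to the origin, at a total cost of at most $Kn^{-4}$. By Carathéodory's theorem, each resulting measure has the same moments up to degree $2b$ as a measure on this ball with at most $(2b+1)^k$ atoms.

For both versions, $Z$ has mass at most $n^{-4}$ outside $\{|z|\le C\ell_n\}$. Inside, $t=|z-\Lambda\eta|^2/2\le C\ell_n^2$. The Taylor polynomial of $e^{-t}$ of degree $b-1$ has error at most $(et/b)^b\le e^{-b}$, for a suitable $b$ of order $\ell_n^2$. Thus $P$ is within $n^{-3}$ of a mixture with $h_n\le C\ell_n^{2k}$ atoms $(\eta_h,r_h)$.

Write the weights of this mixture in stick-breaking form, with fractions $v_1,\dots,v_{h_n}$ and $v_{h_n}=1$. Require the prior dimension to equal $k$, and require

$$
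\|\Lambda_\theta-\Lambda\|,\quad|V_h-v_h|,\quad|\mu_h-\eta_h|,\quad(\operatorname{tr}\Delta_h)^{1/2},\quad|\rho_h-r_h|
$$

to be at most $n^{-3}$ for $h\le h_n$. Then $\|P_\theta-P\|_{TV}\le C(h_n+\ell_n)n^{-3}\le n^{-2}$. This event has prior probability at least $p^{-1}e^{-(k-1)x_n}e^{-Ch_n\ell_n^2}$. Since $2k+2\le p+1$, (20) follows.

**Step 2: conditioning on ranks.** Let $Q$ be the joint prior law of $\theta$ and the latent array $\tilde W=(\tilde R_i,\tilde Z_i)_{i\le n}$. Let $\zeta$ record the missingness patterns and the ordering, with ties, of each observed column. Let $E_\zeta$ be the corresponding rank event, so that $\Pi_n=Q(\cdot\mid E_\zeta)$. Through the true $\{T_j\}$, any latent array $W$ determines a value $\zeta(W)$, and $W\in E_{\zeta(W)}$.

Set $t_n=(k-\tfrac12)x_n$. Call $\zeta$ *poor* if $Q(E_\zeta)<e^{-t_n}P^n\{\zeta(W)=\zeta\}$, and let $\mathcal A$ be the set of arrays with poor $\zeta$. Summing over poor values gives $Q(\tilde W\in\mathcal A)\le e^{-t_n}$. On the other hand, (20) gives

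$$
Q(\tilde W\in\mathcal A)\ge\exp\{-(k-1)x_n-C\ell_n^{p+1}\}\,\{P^n(\mathcal A)-1/n\}.
$$

Hence $P^n(\mathcal A)\le2/n$.

Call $\zeta$ *typical* if each column has at most $C\ell_n$ groups of tied values. Almost surely, ties occur only at atoms. By Condition 4, the observed $\zeta$ is therefore typical with probability at least $1-1/n$.

If $\tilde W\in E_\zeta$, each tied group is an interval in the ordering of the corresponding latent values. Almost every $\tilde W$ thus belongs to $E_\zeta$ for at most $e^{C\ell_n^2}$ typical values of $\zeta$. For any fixed set $\mathcal B$ of pairs $(\theta,\tilde W)$, it follows that

$$
E_M\,Q(\mathcal B\mid E_\zeta)\le\frac3n+e^{t_n}\sum_{\zeta\ \mathrm{typical}}Q(\mathcal B\cap E_\zeta)\le\frac3n+e^{t_n+C\ell_n^2}Q(\mathcal B). \tag{21}
$$

**Step 3: the exceptional set.** Let $\Delta(\theta,\tilde W)$ be the largest difference between $P_\theta$ and the empirical measure of $\tilde W$ over the sets $\{R=r,\,Z\le z\}$, $z\in[-\infty,\infty]^p$. These sets pick out at most $2^p(n+1)^p$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives, under any sampling law,

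$$
\Pr(\Delta>\delta_n)\le8\cdot2^p(n+1)^pe^{-n\delta_n^2/32}\le e^{-px_n}. \tag{22}
$$

Next, $E_\theta|\Lambda_\theta\eta|\le\|\Lambda_\theta\|\sum_h\pi_h\{|\mu_h|+(\operatorname{tr}\Delta_h)^{1/2}\}$. The exponentials of both factors have finite prior mean, the second by Jensen's inequality. With $L=(px_n)^2$, we get $\Pi(E_\theta|\Lambda_\theta\eta|>L)\le Ce^{-px_n}$.

Let $\mathcal B$ be the event that $\Delta>\delta_n$, or $E_\theta|\Lambda_\theta\eta|>L$, or $\theta$ has more than $k$ factors. Then $Q(\mathcal B)\le Ce^{-kx_n}$, so the right side of (21) is at most $4/n$.

**Step 4: the margin adjustment.** On $E_\zeta$, every observed entry satisfies

$$
Y_{ij}\le y\iff\tilde Z_{ij}\le\tilde T_j(y)\qquad\text{for all }y.
$$

The empirical frequency of $\{R=r,\,Y_{O_r}\le y\}$ therefore equals that of $\{\tilde R=r,\,\tilde Z_{O_r}\le\tilde T_{O_r}(y)\}$. Outside $\mathcal B$, it is within $\delta_n$ of its probability under the model $\tilde M=(\theta,\tilde T)$. By (22), it is also uniformly within $\delta_n$ of its probability under $M$, except on an event of probability at most $1/n$.

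Hence $D(M,\tilde M)\le2\delta_n$, and Theorem 2 bounds $\|\tilde F_S-F_S\|_\infty$ for all $S$ at once. Outside $\mathcal B$ we also have $\|\hat F_S^{\rm imp}-\tilde F_S\|_\infty\le2^p\delta_n$. This proves Theorem 3.

For Corollary 1, (22) shows that $M$ belongs to the collection with probability at least $1-1/n$ for large $n$. Every member is then within $2\delta_n$ of $M$, and Theorem 2 applies with $L=\log n$. ∎

### A.7 Proof of Theorem 4

We perturb the factor distribution within one pattern. The perturbation oscillates too quickly for the observed continuous variables to detect it, and lies where the discrete variables are almost constant. Write $\alpha=\alpha_S$ and $\ell_n=\log n$.

**Step 1: two models.** Let $g(\eta)\propto\exp\{-(1+|\eta|^2)^{1/2}\}$. In the first model, $G_r$ has density $g/|\mathcal R|$ for each $r\in\mathcal R$.

Choose a unit vector $v$ with $\lambda_j^\top v\ne0$ for all $j$, and put

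$$
\sigma=\ell_n^{1/6},\qquad\eta^*=C_1\ell_n^{2/3}v,\qquad a=\exp(-2C_1\ell_n^{2/3}).
$$

Let $g^*$ be the density of $N(\eta^*,\sigma^2I)$, and let $E^*$ denote expectation in (1) when $\eta\sim g^*$. Under this law, the mean of $Z_j$ is at least $cC_1\ell_n^{1/2}$ standard deviations from zero. For large $C_1$, the variables outside $\mathcal C$ therefore equal a fixed vector $y^*$ with probability at least $1-n^{-2}$. Moreover,

$$
\sup_\eta\, ag^*(\eta)/g(\eta)\le Ca\exp(|\eta^*|+\sigma^2/2)\to0. \tag{23}
$$

Suppose first that $\alpha<1$. By (3), there are $r\in\mathcal R$ and $s\ne0$ with $\Lambda_SJ_{U_r}^{-1}\Lambda_S^\top s=s/\alpha$. Put $\omega=\Lambda_S^\top s$, and $\Sigma_U=(J_U+\sigma^{-2}I)^{-1}$ for any index set $U$. Scale $s$ so that $\omega^\top\Sigma_{U_r}\omega=\ell_n$. Since $(1+K\sigma^{-2})^{-1}J_{U_r}^{-1}\preceq\Sigma_{U_r}\preceq J_{U_r}^{-1}$,

$$
\alpha\ell_n\le|s|^2\le\alpha\ell_n+K\ell_n^{2/3}. \tag{24}
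$$

Let $w(\eta)=\sin\{\omega^\top(\eta-\eta^*)\}$. The second model adds $awg^*$, which integrates to zero, to the density of $G_r$. By (23), both models belong to $\mathcal P^*$ for large $K$ and $n$. Gaussian conditioning gives

$$
E^*(w\mid Z_U)=e^{-\omega^\top\Sigma_U\omega/2}\sin\{\omega^\top\Sigma_U\Lambda_U^\top(Z_U-\Lambda_U\eta^*)\}. \tag{25}
$$

**Step 2: the observed data are indistinguishable.** In pattern $r$, the observation is equivalent to $X=(Z_{U_r},Y_{O_r\setminus\mathcal C})$. Let $h(X)=E^*(w\mid X)$, so that $|h|\le1$, and let $\|\cdot\|$ be the $L^2$ norm under $E^*$. Since $g/|\mathcal R|\ge ag^*$, the chi-squared divergence between the two observed-data laws is at most $a\|h\|^2$.

Let $h^*(Z_{U_r})$ be $h$ with its discrete arguments set to their values in $y^*$. Then $E^*|h-h^*|\le2n^{-2}$ and $\|h-h^*\|\le2/n$. By (25), $\|E^*(w\mid Z_{U_r})\|\le n^{-1/2}$. Hence

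$$
\|h\|^2=E^*(wh)\le E^*(wh^*)+2n^{-2}\le n^{-1/2}(\|h\|+2/n)+2n^{-2}.
$$

So $\|h\|^2\le C/n$, and the divergence is at most $Ca/n=o(1/n)$. The total variation distance between the two $n$-sample laws tends to zero.

**Step 3: the targets are separated.** Put $\xi=\Lambda_S\Sigma_S\Lambda_S^\top s$. As $s$ lies in the column space of $\Lambda_S$, we have $|s|/2\le|\xi|\le|s|$ for large $n$. Also $\omega^\top\Sigma_S\omega\le|s|^2$.

By (25), the two densities of $Z_S$ at $\Lambda_S\eta^*+x$ differ by

$$
a\,q(x)\,e^{-\omega^\top\Sigma_S\omega/2}\sin(\xi^\top x),
$$

where $q$ is the density of $N(0,I+\sigma^2\Lambda_S\Lambda_S^\top)$. On a cube of side $c/|s|$ centered at $\pi\xi/(2|\xi|^2)$, the sine is at least $1/2$ and $q\ge c\sigma^{-k}$. The probability of this cube is a signed sum of at most $2^p$ values of $F_S$. By (24), the two versions of $F_S$ differ in supremum norm by at least

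$$
c\,a\,\sigma^{-k}|s|^{-p}e^{-|s|^2/2}\ge2n^{-\alpha/2}e^{-C\ell_n^{2/3}}.
$$

If $\alpha=1$, take $r=0$ and a unit vector $s$ in the column space of $\Lambda_S$, and use the perturbation $n^{-1/2}awg^*$. The divergence is at most $a/n$, since $|h|\le1$. Step 3 gives a separation of at least $2n^{-1/2}e^{-C\ell_n^{2/3}}$.

In either case, no estimator can be at distance less than half the separation from both targets. Its two error probabilities therefore sum to at least one minus the total variation distance between the samples, which is $1-o(1)$. ∎
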